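# A SHARP TRADE-OFF BETWEEN CONSTANT AND WORK FOR MONOTONE ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sided error bounds $r\le \operatorname{dist}\le\rho r$ are studied for the nearest point problem on a polyhedron with $n$ inequalities and Hoffman constant at most $\kappa$, where $\kappa\ge2$. Suppose that the residual $r$ is computed from the constraint violations by $s$ order-preserving operations, selected with unlimited knowledge of the polyhedron. The best $\rho$ that can be guaranteed is then of exact order $\max\{1,\kappa\sqrt{\ln n/\ln s}\}$, for fixed $\beta<1/2$, large $n$ and $3n\le s\le\exp(n^\beta)$. For residuals built from rational operations and comparisons in a bounded number of levels, the worst-case $\rho$ grows linearly with $\kappa$ unless the size or degree is exponential in $n$. No unproved complexity assumption is used.

**Key words:** quadratic programming, error estimates, Hoffman constant, monotone computation.

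**1. Introduction.** An iterative method for the quadratic program

$$\min\ \tfrac12x^THx+v^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge0,\tag{1}$$

with $H$ positive definite and $A$ of full row rank, needs some way to judge how far its current point $x$ is from the solution $x^*$. The usual device is an inequality

$$\|x-x^*\|\le\rho\, r(x),\tag{2}$$

in which the constant $\rho$ is found once and the residual $r$ is evaluated at each point. The prototype is due to Hoffman (1952), and Pang (1987) developed such bounds for variational inequalities. Charnes and Semple (1991) observed that one of the two factors is always costly in the known bounds, and that a saving on one appears to be paid for in the other. They proposed an inexpensive bound based on a stored interior point, using a correction like that of Robinson (1975).

For linear equations there is no such conflict. Once a pseudoinverse has been stored, one matrix-vector product gives the exact error. It is natural to hope that enough preprocessing would do nearly as well for inequalities.

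We prove that this hope fails for two broad classes of residuals, and for the first class we find the exact rate of exchange. The failure already occurs in estimating the distance to a fixed polyhedron with $n$ inequalities and Hoffman constant at most $\kappa$. We normalize $r$ so that it never exceeds the true distance. Then $\rho$ limits the factor by which (2) can overestimate.

The first class consists of residuals obtained from the violations by $s$ order-preserving operations. For fixed $\beta<1/2$, large $n$, $\kappa\ge2$ and $3n\le s\le\exp(n^\beta)$, the best constant in the worst case is

$$\rho\ \asymp\ \max\Big\{1,\ \kappa\sqrt{\frac{\ln n}{\ln s}}\Big\},\tag{3}$$

with implied factors depending only on $\beta$. The second class allows subtraction, division, comparisons and matrix inversion, arranged in $L$ levels. There the worst-case constant is at least $\kappa/(80s^{22L^2})$ whenever $n\ge25L^2\log_2s$. Within these ranges, neither class admits a constant that depends only on the dimensions.

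Earlier work has mainly examined the constant of a given residual. Peña, Vera and Zuluaga (2021) characterize Hoffman constants, while Anagnostides and Sandholm (2024) and Xiong (2025) bound related constants for random data. Here the residual itself is optimized.

The upper bound in (3) is an application of Maurey's sampling argument (Pisier, 1981). The main contribution is the lower bound. It uses the approximation method of Razborov (1985), in the model of monotone real circuits studied by Pudlák (1997) and Haken and Cook (1999). We also borrow the robust sunflowers of Rossman (2014) and Cavalar, Kumar and Rossman (2022), and the choice of a core used by Alweiss, Lovett, Wu and Zhang (2021).

Linear programs are known to be stronger than monotone circuits; see Oliveira and Pudlák (2019) and Cavalar, Göös, Riazanov, Sofronova and Sokolov (2025). Formula (3) needs a finer fact, which to our knowledge is new: recognizing separability with Euclidean margin $\mu$ can require $n^{\Omega(1/\mu^2)}$ monotone operations (Lemma 3.6). The result for the second class is simpler. It combines the counting of pieces, as in Mulmuley (1999) and Telgarsky (2016), with the folding identity of Yarotsky (2017).

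Section 2 sets up the problem and the two classes. Section 3 proves (3). Section 4 treats the second class and returns to problem (1).

**2. The Distance Formulation.** In the dual formulation of Charnes and Semple, a multiplier $u\ge0$ generates the candidate $x=Pu+c$, which minimizes $\frac12x^THx+(v-u)^Tx$ subject to $Ax=b$. They assume:

(A) There is a point $\hat x>0$ with $A\hat x=b$.

Take $H=I$ and $u=0$. Then $x^*$ is the feasible point nearest to $x$, and their duality gap estimate becomes

$$\|x-x^*\|\le(1-\theta)\|\hat x-x\|,\qquad 1-\theta=\max_i\frac{x_i^-}{\hat x_i+x_i^-},$$

where $x_i^-=\max\{-x_i,0\}$. Any general error bound for (1) must handle this case. We therefore consider a nonempty polyhedron

$$K=\{z\in\mathbb R^q:\ a_i^Tz\ge d_i,\ i=1,\dots,n\},\qquad\|a_i\|=1,\tag{4}$$

with signed violations $g_i(z)=d_i-a_i^Tz$. All norms are Euclidean, and $\operatorname{dist}(z)$ is the distance from $z$ to $K$. The *Hoffman constant* of (4) is the least $\kappa$ such that $\operatorname{dist}(z)\le\kappa\max_ig_i(z)$ for all $z\notin K$. We seek residuals with

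$$r(z)\le\operatorname{dist}(z)\le\rho\,r(z)\qquad\text{for all }z.\tag{5}$$

The left inequality holds, for instance, whenever $r$ is 1-Lipschitz and vanishes on $K$.

A *monotone residual of size $s$* is computed from $g_1,\dots,g_n$ and constants in at most $s$ steps. Each step applies a function $\mathbb R^2\to\mathbb R$, nondecreasing in both arguments, to two available values. Values may be reused. The functions need not be continuous or even computable.

This class contains the weighted $l_p$ norms of the positive part of $g$, the ratio test above, and violations of aggregated inequalities. It also allows recursions of shortest path type, which can take a maximum over exponentially many aggregated inequalities in polynomially many steps.

A *rational residual of size $s$ and depth $L$* is computed from the coordinates of $z$ by at most $s$ operations arranged in $L$ levels. Each operation uses inputs or values from earlier levels and is of one of two kinds:

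1. a quotient of real polynomials of degree at most $s$ in any number of values, set to $0$ where the denominator vanishes;
2. a test returning $1$ if a given value is positive and $0$ otherwise.

The residual is any nondecreasing function of the last value. In particular a final square root is allowed, although inner ones are not. Inverting a matrix takes one level, and finding a maximum takes three. The natural residual $\|\min(x,u)\|$ and the bound in Theorem 3.3 of Charnes and Semple are formulas of this kind, with polynomial size and constant depth.

In both classes the operations may depend on $K$ in any way. The next proposition carries examples of the form (4) back to (1). We write $\mathbf 1$ for the vector of ones.

PROPOSITION 2.1. Suppose that some point satisfies all the inequalities in (4) strictly, and let $Z\subset\mathbb R^q$ be finite. For large $M$, the map

$$T(z)=\big(z+M\mathbf 1,\ -g(z)/\sqrt n\big)$$

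has an image $\{x:Ax=b\}$ for which (A) holds. For $z\in Z$, problem (1) with $H=I$ and $v=-T(z)$ has the candidate $x=T(z)$ at $u=0$, and

$$\operatorname{dist}(z)\le\|x-x^*\|\le\sqrt2\operatorname{dist}(z).$$

Proof. The map $T$ is affine and stretches distances by a factor between $1$ and $\sqrt2$. The feasible set is the image of $K\cap\{z\ge-M\mathbf 1\}$. Choose $M$ so that $z>-M\mathbf 1$ holds at one strictly feasible point and at the projections onto $K$ of all points of $Z$. ∎

**3. Monotone Error Estimates.** We begin with the residual that will turn out to be optimal. For an integer $k\ge1$ put

$$r_k(z)=\max\Big\{0,\ \max_{i_1,\dots,i_k}\frac{g_{i_1}(z)+\dots+g_{i_k}(z)}{\|a_{i_1}+\dots+a_{i_k}\|}\Big\}.$$

Indices may repeat, and tuples with zero denominator are omitted. The sums take at most $2n^k$ steps and the running maximum at most $n^k$. Thus $r_k$ is a monotone residual of size $3n^k$.

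**Theorem 3.1.** *If the Hoffman constant of (4) is at most $\kappa$, then $r_k$ satisfies (5) with $\rho=\sqrt{1+(\kappa^2-1)/k}$.*

Proof. On $K$ we have $r_k=0$. Let $z\notin K$, let $z+p$ be its projection onto $K$, and put $\nu=\|p\|$. Then $g_i(z)\le a_i^Tp$, with equality for the constraints active at $z+p$. Hence $r_k(z)\le\nu$. Moreover, every tuple, including the omitted ones, satisfies

$$g_{i_1}(z)+\dots+g_{i_k}(z)\le r_k(z)\,\|a_{i_1}+\dots+a_{i_k}\|.\tag{6}$$

By the optimality conditions, $p=\sum y_ia_i$ with $y\ge0$ supported on the active constraints. Choose such a $y$ minimizing $\eta=\sum y_i$. Linear programming duality gives a vector $h$ with $p^Th=\eta$ and $a_i^Th\le1$ for all active $i$.

For small $t>0$, all violations at $z+p-th$ are at most $t$. Since $K$ lies in the halfspace $\{z':p^T(z'-z-p)\ge0\}$, this point is at distance at least $t\eta/\nu$ from $K$. Therefore $\eta\le\kappa\nu$.

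Now draw $i_1,\dots,i_k$ independently with probabilities $y_i/\eta$. Taking expectations in (6) and using the Cauchy–Schwarz inequality gives

$$k\nu^2/\eta\le r_k(z)\sqrt{k+k(k-1)\nu^2/\eta^2}.$$

Multiply by $\eta/(k\nu)$ and use $\eta\le\kappa\nu$. ∎

We turn to the lower bound. Fix $0<\beta<1/2$ and an integer $\ell$ with $1\le\ell\le n^\beta$. Set

$$\gamma=\frac{1-2\beta}4,\quad B=\Big\lceil\frac{360}\gamma\Big\rceil,\quad k=B\ell,\quad N=\lceil324\,k\ln n\rceil,\quad\tau=\tfrac13\sqrt{\gamma\ln n}.$$

Throughout, $n$ is large in terms of $\beta$ alone. In particular we may assume

$$\tau\ge4,\qquad k\ell\le n,\qquad2N\le n,\qquad12BN^2n^{2\gamma-1}\le n^{-\gamma}/16.\tag{7}$$

The last inequality holds because its left side is $O(n^{-2\gamma}\ln^2n)$.

Three known facts about independent standard Gaussian variables will be used.

- **(G1)** For $k\le N$, the singular values of an $N\times k$ Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$, except with probability at most $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Thm. II.13).
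- **(G2)** The convex hull of $2N$ Gaussian vectors in $\mathbb R^N$ contains the origin with probability $1/2$ (Wendel, 1962).
- **(G3)** Borel sets $E,F\subset\mathbb R^N$ at distance at least $t$ have Gaussian measures satisfying $\Pr(E)\Pr(F)\le e^{-t^2/4}$ (Maurey, 1991).

**Lemma 3.2.** *There are unit vectors $\alpha_1,\dots,\alpha_n\in\mathbb R^N$ such that*

*(a) the Gram matrix of any $k$ or fewer of them has all its eigenvalues in $[1/2,2]$;*

*(b) at least a quarter of the index sets $X$ of size $2N$ satisfy $0\in\operatorname{conv}\{\alpha_i:i\in X\}$.*

Proof. Take $n$ independent Gaussian vectors and normalize them. Apply (G1) with $t=2\sqrt{k\ln n}$ to each set of $k$ vectors, noting that $\sqrt k+t\le\sqrt N/6$. Except with probability at most $2n^{-k}<1/3$, all the singular values, and hence all the lengths, lie in $[\frac56\sqrt N,\frac76\sqrt N]$. After normalization the singular values lie in $[5/7,7/5]$, which gives (a).

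By (G2), the fraction of sets in (b) has mean $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. Some outcome satisfies both (a) and (b). ∎

Fix these vectors. Let $X$ be a uniformly random subset of $\{1,\dots,n\}$ of size $2N$. For a standard Gaussian vector $w\in\mathbb R^N$, put

$$Y=Y(w)=\{i:\alpha_i^Tw\ge\tau\},\qquad Y'=Y'(w)=\{i:\alpha_i^Tw\ge2\tau\}.$$

The vectors indexed by $X$ often surround the origin, while those indexed by $Y$ are separated from it. We will show that a short monotone computation cannot exploit this difference.

**Lemma 3.3.** *(a) If $|J|\le k$, then $\Pr(J\subseteq Y')\ge n^{-\gamma|J|}$.*

*(b) If $|Y'(w)\setminus Y(w')|\ge k$, then $\|w-w'\|^2\ge k\tau^2/2$.*

Proof. Let $j=|J|$. By Lemma 3.2(a), the density of $(\alpha_i^Tw)_{i\in J}$ on the cube $[2\tau,3\tau]^j$ is at least $(4\pi)^{-j/2}e^{-9\tau^2j}$. The cube has volume $\tau^j\ge(4\pi)^{j/2}$, and $e^{-9\tau^2}=n^{-\gamma}$. This proves (a).

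In (b) there are $k$ indices with $\alpha_i^T(w-w')>\tau$. By Lemma 3.2(a), the squares of these $k$ numbers sum to at most $2\|w-w'\|^2$. ∎

The next lemma is the central step. The events $i\in Y$ are determined by only $N$ Gaussian variables, so sunflower lemmas for independent sampling do not apply. Instead we find a core that works for a small set of vectors $w$, and extend it to nearly all $w$ by concentration.

**Lemma 3.4.** *Let $\mathcal F$ be a family of more than $2n^{2\gamma\ell}(3Bn)^\ell$ index sets, each of size $2\ell$. Then there is a set $U$ with $|U|\le\ell$ such that*

$$\Pr\big(U\subseteq J\subseteq U\cup Y\text{ for some }J\in\mathcal F\big)\ge1-n^{-3\ell}.$$

Proof. Let $\mathcal F(w)$ consist of the members of $\mathcal F$ contained in $Y'(w)$. The ratio $|\mathcal F(w)|/|\mathcal F|$ lies in $[0,1]$ and has mean at least $n^{-2\gamma\ell}$, by Lemma 3.3(a). With probability at least $\frac12n^{-2\gamma\ell}$ the ratio is therefore at least $\frac12n^{-2\gamma\ell}$, in which case

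$$|\mathcal F(w)|>(3Bn)^\ell.\tag{8}$$

For each $w$ satisfying (8), choose by a fixed rule a set $U(w)$ maximizing

$$\Phi(U)=k^{|U|}\,\big|\{J\in\mathcal F(w):J\supseteq U\}\big|.$$

If $|U|=2\ell-j$ with $0\le j\le\ell$, then $n/k\ge\ell$ gives

$$\Phi(U)\le k^{2\ell}\frac{(n/k)^j}{j!}\le\frac{(kn)^\ell}{\ell!}\le(3Bn)^\ell<\Phi(\emptyset).$$

Also $\Phi(U)=0$ for $|U|>2\ell$. Thus $|U(w)|<\ell$.

By maximality, each index outside $U(w)$ belongs to at most a fraction $1/k$ of the members of $\mathcal F(w)$ that contain $U(w)$. Consequently, a set that is disjoint from $U(w)$ and meets all these members has at least $k$ elements.

There are at most $2n^\ell$ sets of size at most $\ell$. So for some fixed $U$, the set $E$ of vectors $w$ satisfying (8) and $U(w)=U$ has

$$\Pr(E)\ge\tfrac14n^{-(1+2\gamma)\ell}\ge n^{-2\ell}.$$

Let $F$ be the set of $w'$ for which no $J\in\mathcal F$ satisfies $U\subseteq J\subseteq U\cup Y(w')$. If $w\in E$ and $w'\in F$, then $Y'(w)\setminus(U\cup Y(w'))$ meets every member of $\mathcal F(w)$ that contains $U$. It therefore has at least $k$ elements. Lemma 3.3(b) and (G3) now give

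$$\Pr(E)\Pr(F)\le e^{-k\tau^2/8}=n^{-\gamma k/72}\le n^{-5\ell}.$$

Hence $\Pr(F)\le n^{-3\ell}$. ∎

Say that a real function $h$ of index sets has *width $j$* if it is nondecreasing under inclusion and every set $S$ has a subset $U$ with $|U|\le j$ and $h(U)=h(S)$.

**Lemma 3.5.** *For every $h$ of width $2\ell$ there is a function $\tilde h$ of width $\ell$ such that*

$$\Pr\big(\tilde h(X)<h(X)\big)\le\tfrac18n^{-\gamma\ell},\qquad\Pr\big(\tilde h(Y)>h(Y)\big)\le2n^{-2\ell}.$$

Proof. For $|U|\le\ell$, let $\psi(U)$ be the largest $t$ in the finite range of $h$ such that $\Pr(h(U\cup Y)<t)\le n^{-3\ell}$. Define

$$\tilde h(S)=\max\{\psi(U):\ U\subseteq S,\ |U|\le\ell\}.$$

This function has width $\ell$. If $\tilde h(Y)>h(Y)$, then $h(U\cup Y)<\psi(U)$ for some $U$. Summing over the at most $2n^\ell$ choices of $U$ proves the second estimate.

Let $\mathcal F$ be the family of sets $J$ of size $2\ell$ with $\tilde h(J)<h(J)$. We claim that

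$$|\mathcal F|\le2n^{2\gamma\ell}(3Bn)^\ell.$$

Otherwise take $U$ from Lemma 3.4, and let $J_0$ minimize $h$ among the members of $\mathcal F$ that contain $U$. Then $h(U\cup Y)\ge h(J_0)$ with probability at least $1-n^{-3\ell}$. It follows that $\tilde h(J_0)\ge\psi(U)\ge h(J_0)$, contrary to $J_0\in\mathcal F$.

Every $X$ has a subset $J$ of size exactly $2\ell$ with $h(J)=h(X)$. If $\tilde h(X)<h(X)$, this $J$ belongs to $\mathcal F$. A given $J$ is contained in $X$ with probability at most $(2N/n)^{2\ell}$. By (7),

$$\Pr\big(\tilde h(X)<h(X)\big)\le2\big(12BN^2n^{2\gamma-1}\big)^\ell\le\tfrac18n^{-\gamma\ell}.\qquad∎$$

**Lemma 3.6.** *Let $f$ be computed from set functions of width $1$ by at most $n^{\gamma\ell}$ nondecreasing binary operations. Then there are an index set $X$ and a vector $w$ with*

$$0\in\operatorname{conv}\{\alpha_i:i\in X\},\qquad\|w\|\le2\sqrt N,\qquad f(X)\le f(Y(w)).$$

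Proof. We attach an approximation of width $\ell$ to each value in the computation. The inputs are their own approximations. At a step $\phi(f_1,f_2)$, the function $h=\phi(\tilde f_1,\tilde f_2)$ has width $2\ell$, and we attach the function $\tilde h$ of Lemma 3.5.

Let $\tilde f$ be attached to the output. If no step is exceptional at $X$ in the sense of Lemma 3.5, then $\tilde f(X)\ge f(X)$ by induction, since each $\phi$ is nondecreasing. Likewise $\tilde f(Y)\le f(Y)$ if no step is exceptional at $Y$. Hence

$$\Pr\big(\tilde f(X)<f(X)\big)\le\tfrac18,\qquad\Pr\big(\tilde f(Y)>f(Y)\big)\le2n^{(\gamma-2)\ell}.$$

By Lemma 3.2(b), some $X$ has the origin in its convex hull and satisfies $f(X)\le\tilde f(X)$. Choose $U\subseteq X$ with $|U|\le\ell$ and $\tilde f(U)=\tilde f(X)$.

By Lemma 3.3(a), $U\subseteq Y$ with probability at least $n^{-\gamma\ell}$. The usual Gaussian tail bound gives $\Pr(\|w\|>2\sqrt N)\le e^{-N/2}\le n^{-2\ell}$. Since $2n^{(\gamma-2)\ell}+n^{-2\ell}<n^{-\gamma\ell}$, some $w$ satisfies all three conditions

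$$U\subseteq Y(w),\qquad\|w\|\le2\sqrt N,\qquad\tilde f(Y(w))\le f(Y(w)).$$

For this $w$ we have $f(X)\le\tilde f(U)\le\tilde f(Y(w))\le f(Y(w))$. ∎

We can now prove the main theorem. It exhibits a point at which a given monotone bound is at most one percent better than the elementary estimate $\kappa\max_ig_i$, although the true distance is bounded independently of $\kappa$.

**Theorem 3.7.** *For each $0<\beta<1/2$ there are constants $C_\beta$ and $n_\beta$ with the following property. Let $n\ge n_\beta$, $\kappa\ge2$ and $n\le s\le\exp(n^\beta)$. Then there is a cone of the form (4), with $q\le2n$ and Hoffman constant at most $\kappa$, such that every monotone residual $R$ of size $s$ satisfying $R\ge\operatorname{dist}$ has a point $z$ at which*

$$\max_ig_i(z)\le1,\qquad R(z)\ge0.99\,\kappa,\qquad\operatorname{dist}(z)\le C_\beta\sqrt{\frac{\ln s}{\ln n}}.$$

Proof. Take $\ell=\lceil\ln s/(\gamma\ln n)\rceil$. Then $s\le n^{\gamma\ell}$, and $\ell\le n^\beta$ for large $n$. In $\mathbb R^N\times\mathbb R\times\mathbb R^n$ define the unit vectors

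$$a_i=\Big(\sigma\alpha_i,\ \frac1\kappa,\ \frac{e_i}{8\kappa}\Big),\qquad\sigma=\sqrt{1-\frac{65}{64\kappa^2}}\ge\frac12,$$

where $e_i$ is the $i$th coordinate vector. Let $K=\{z:a_i^Tz\ge0\text{ for all }i\}$.

The interior point $\hat z=(0,\kappa,0)$ has $a_i^T\hat z=1$ for every $i$. Adding $(\max_ig_i(z))\hat z$ to an infeasible $z$ makes it feasible, so the Hoffman constant is at most $\kappa$.

Put $D=4\sqrt N/\tau$. The choice of parameters gives $D\le C_\beta\sqrt{\ln s/\ln n}$. For an index set $S$, let $g^S$ have entries $1$ on $S$ and $-D$ elsewhere, and put

$$z_S=(0,0,-8\kappa g^S).$$

Then $g(z_S)=g^S$, and each entry of $g^S$ is a function of $S$ of width $1$. Apply Lemma 3.6 to $f(S)=R(z_S)$, obtaining $X$, $w$ and $Y=Y(w)$.

Choose convex weights $y_i$ on $X$ with $\sum y_i\alpha_i=0$. If $z_X+p\in K$, then $a_i^Tp\ge1$ for $i\in X$, and so

$$1\le\Big\|\sum y_ia_i\Big\|\,\|p\|\le\frac{\sqrt{65/64}}{\kappa}\,\|p\|.$$

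Thus $R(z_Y)\ge R(z_X)\ge\operatorname{dist}(z_X)\ge0.99\kappa$.

On the other hand, $p=(w/(\sigma\tau),0,0)$ has length at most $D$. It satisfies $a_i^Tp\ge1$ for $i\in Y$, and $a_i^Tp\ge-D$ for all $i$. Hence $z_Y+p\in K$ and $\operatorname{dist}(z_Y)\le D$. Take $z=z_Y$. ∎

Let $\rho^*(n,\kappa,s)$ be the infimum of the numbers $\rho$ such that every polyhedron (4), in any dimension and with Hoffman constant at most $\kappa$, has a monotone residual of size $s$ satisfying (5).

COROLLARY 3.8. For each $0<\beta<1/2$ there is $c_\beta>0$ such that, for $n\ge n_\beta$, $\kappa\ge2$ and $3n\le s\le\exp(n^\beta)$,

$$\max\Big\{1,\ c_\beta\,\kappa\sqrt{\frac{\ln n}{\ln s}}\Big\}\ \le\ \rho^*(n,\kappa,s)\ \le\ \sqrt{1+3\kappa^2\,\frac{\ln n}{\ln s}}.$$

Proof. Clearly $\rho^*\ge1$. If $r$ satisfies (5) on the cone of Theorem 3.7, apply that theorem to $R=\rho r$, absorbing the factor $\rho$ in the last step. At the resulting point,

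$$0.99\kappa\le\rho\,r(z)\le\rho\operatorname{dist}(z)\le\rho\,C_\beta\sqrt{\ln s/\ln n}.$$

For the upper bound, use Theorem 3.1 with the largest $k$ such that $3n^k\le s$. Then $\ln s/\ln n\le k+2\le3k$. ∎

**4. Rational Error Estimates.** We now drop monotonicity and limit the number of levels instead. A residual with few levels cannot oscillate often along a parabola, whereas the distance to a polyhedron can.

**Lemma 4.1.** *Let $r$ be a rational residual of size $s\ge2$ and depth $L\ge1$, and let its inputs be polynomials in $t$ of degree at most $2$. For each $\lambda$, the segment $[0,1]$ can be divided into at most $s^{11L^2}$ intervals, single points being allowed, on each of which $r\le\lambda$ holds everywhere or nowhere.*

Proof. We subdivide level by level and maintain the following property. After level $i$, on each interval, all values are quotients of polynomials in $t$ of degree at most $\delta_i=s^{3i+1}$, with a common denominator that does not vanish. This holds for $i=0$.

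At the next level, each rational operation is a quotient of polynomials of degree at most $s\delta_i$, and each test is decided by the sign of an old numerator. Cut each interval at the zeros of these new denominators and tested numerators, ignoring polynomials that vanish identically. This gives at most $2s^2\delta_i+1\le s^{3i+5}$ pieces. On each piece, passing to a common denominator gives degrees at most $(s^2+1)\delta_i\le\delta_{i+1}$.

Finally, the condition $r\le\lambda$ is decided by comparing the last value with a constant. This costs a further factor of at most $2\delta_L+1\le s^{3L+3}$. The exponents sum to $(3L^2+13L)/2+3\le11L^2$. ∎

Consider the following $2j+1$ inequalities in $w_0,\dots,w_j$ and $\zeta$:

$$w_i\le w_{i-1},\quad w_i\le2^{1-i}-w_{i-1}\quad(1\le i\le j),\qquad\sum_{i=1}^j2^{-i}w_i\ge\zeta.\tag{9}$$

**Lemma 4.2.** *Fix $w_0=t\in[0,1]$ and $\zeta=t(1-t)$.*

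*(a) If $t$ is an even multiple of $2^{-j-1}$, then (9) has a solution with $\sum_{i\ge1}w_i^2\le1/3$.*

*(b) If $t$ is an odd multiple of $2^{-j-1}$, then every choice of $w_1,\dots,w_j$ violates some inequality of (9) by at least $4^{-j}/12$.*

Proof. Put $\omega_0=t$ and $\omega_i=\min\{\omega_{i-1},2^{1-i}-\omega_{i-1}\}$. For $i\ge1$, $\omega_i$ is the distance from $t$ to the nearest multiple of $2^{1-i}$, so $0\le\omega_i\le2^{-i}$. Summing the identities

$$\omega_{i-1}(2^{1-i}-\omega_{i-1})=2^{-i}\omega_i+\omega_i(2^{-i}-\omega_i)$$

gives

$$t(1-t)=\sum_{i=1}^j2^{-i}\omega_i+\omega_j(2^{-j}-\omega_j).$$

In case (a) the last term vanishes, and $w_i=\omega_i$ is the required solution. In case (b) the last term equals $4^{-j-1}$.

For (b), define $G_j(y)=2^{-j}y$ and, for $i<j$,

$$G_i(y)=2^{-i}y+G_{i+1}\big(\min\{y,2^{-i}-y\}\big).$$

By backward induction, all slopes of $G_i$ lie in $[0,2^{1-i}]$. Suppose that no inequality is violated by more than $\eta\ge0$. A second backward induction gives

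$$\sum_{l=i}^j2^{-l}w_l\le G_i(w_i)+\eta\sum_{l=i+1}^j2^{1-l}.$$

Since $G_1(w_1)\le G_1(\omega_1)+\eta$ and $G_1(\omega_1)=\sum_{i=1}^j2^{-i}\omega_i$, we obtain

$$t(1-t)-\eta\le\sum_{i=1}^j2^{-i}w_i\le\sum_{i=1}^j2^{-i}\omega_i+2\eta.$$

Hence $3\eta\ge4^{-j-1}$. ∎

**Theorem 4.3.** *Let $\kappa\ge2$, $s\ge2$, $L\ge1$ and $n\ge25L^2\log_2s$. There is a polyhedron (4), with $q\le2n$ and Hoffman constant at most $\kappa$, on which every rational residual of size $s$ and depth $L$ satisfying (5) has*

$$\rho\ge\frac{\kappa}{80\,s^{22L^2}}.$$

Proof. Let $j=\lceil11L^2\log_2s\rceil$, so that $2j+1\le n$. Regard (9) as a system in

$$p=(\kappa w_0,w_1,\dots,w_j,\kappa\zeta).$$

Its rows have length at most $\sqrt2$. Normalize them to the form $\bar a_i^Tp\ge d_i$ with $\|\bar a_i\|=1$, and repeat rows until there are $n$. With $\sigma=\sqrt{1-\kappa^{-2}}\ge\sqrt3/2$, define

$$K=\{(y,\xi):\ \sigma\bar a_i^Ty+\xi/\kappa\ge d_i,\ i=1,\dots,n\}.$$

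Increasing $\xi$ by $\kappa$ lowers every violation by one. Thus $K$ has a strictly feasible point, and its Hoffman constant is at most $\kappa$.

Consider the parabola $z(t)=(y(t),0)$, where

$$y(t)=\sigma^{-1}\big(\kappa t,0,\dots,0,\kappa t(1-t)\big).$$

At even multiples of $2^{-j-1}$, Lemma 4.2(a) gives $\operatorname{dist}(z(t))\le1/(\sigma\sqrt3)\le2/3$.

At an odd multiple, let $(y,\xi)\in K$ be at distance $\nu$ from $z(t)$. Then $p=\sigma y$ violates (9) by at most $\sqrt2\,\nu/\kappa$. Resetting $w_0$ to $t$ and $\zeta$ to $t(1-t)$ adds at most $\nu/\kappa$ to any violation. Lemma 4.2(b) therefore gives $\nu\ge\kappa4^{-j}/30$.

Apply Lemma 4.1 with $\lambda=2/3$. There are more multiples of $2^{-j-1}$ in $[0,1]$ than there are intervals, so two consecutive multiples lie in one interval. At the even one, $r\le\operatorname{dist}\le2/3$. Hence $r\le2/3$ at the odd one as well, and (5) yields $\rho\ge\kappa4^{-j}/20$. Finally, $4^j\le4s^{22L^2}$. ∎

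COROLLARY 4.4. Fix $0<\beta<1/2$, $n\ge n_\beta$, an arbitrary number $\Lambda$, and one of the following classes:

1. monotone residuals of size at most $\exp(n^\beta)$, with inputs $-x_i$;
2. rational residuals of given size $s\ge2$ and depth $L\ge1$, where $25L^2\log_2s\le n$, with inputs $x$ and $v$.

Then there are constraints $Ax=b$, $x\ge0$ in at most $3n$ variables, satisfying (A), for which no residual in the class obeys

$$r\le\|x-x^*\|\le\Lambda r\qquad\text{for all }v.$$

Here $H=I$, and $x$ is the candidate generated by $u=0$.

Proof. The proofs of Theorems 3.7 and 4.3 use the distance at only finitely many points. Apply Proposition 2.1 with these points as $Z$. Each coordinate of $-T(z_S)$ is a set function of width $1$, and each coordinate of $T(z(t))$ is a polynomial of degree at most $2$. Both proofs therefore apply, with a loss of at most a factor $\sqrt2$. Take $\kappa$ large enough. ∎

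We close with the computational meaning of these estimates. Within the range of Corollary 3.8, improving on the Hoffman constant by a large factor $G\le\kappa$ costs $n^{\Theta(G^2)}$ order-preserving operations in the worst case. Listing aggregated inequalities already attains this rate. No monotone recursion or nonlinear rescaling improves the order of the exponent.

The scope of the results should be kept in mind. They concern the worst case, and the matching upper bound is for the distance problem, not for general multipliers $u$. The cone of Theorem 3.7 is unbounded. This matters because the violations of one fixed bounded polyhedron obey a positive linear relation, through which a monotone residual can subtract. Nothing is claimed about residuals that are both deep and nonmonotone, such as those obtained by solving a linear program at each point. Charnes and Semple set out to avoid that expense, and Corollary 4.4 shows that in the two classes considered here the saving must be paid for with a data-dependent constant.
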